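# NONPARAMETRIC ESTIMATION OF BOUNDARY MEASURES: THE OPTIMAL RATE OF ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of the Minkowski content of a compact body $G\subset\mathbb R^d$, $d\ge2$, from $n$ uniform points outside $G$ and $m\le n$ uniform points inside it. We assume only the shape conditions of Armendáriz, Cuevas and Fraiman (2009): the one-sided and two-sided contents agree, the complement is standard, and the inner parallel volume is linear up to a quadratic error. Their central limit theorem covers rates $o((n/\log n)^{1/2d})$. We obtain asymptotic normality at every rate $o((n\log n)^{1/2d})$, uniformly over the classes defined by fixing the constants in these conditions. When the class is large enough, no estimator is uniformly asymptotically normal at any other rate, and the minimax error is of exact order $(n\log n)^{-1/2d}$. We also give a lower bound for a single fixed set.

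*Keywords:* Minkowski content; nonparametric set estimation; minimax rate; Chebyshev polynomial

2020 Mathematics Subject Classification: Primary 60D05; 62G05; 62G20

## 1. Introduction

Length and surface area are harder to estimate than volume, because a large piece of boundary may enclose a region that no observation visits. Any rate of convergence therefore depends on shape restrictions.

Let $G\subset(0,1)^d$, $d\ge2$, be a compact body with boundary $\Gamma$. Write $Q=[0,1]^d$, $G^c=Q\setminus G$, $\mu$ for Lebesgue measure, and $B(A,\varepsilon)$ for the $\varepsilon$-parallel set of $A$. The Minkowski content and the inner parallel volume are

$$L_0=L_0(G)=\lim_{\varepsilon\to0}\frac{\mu(B(\Gamma,\varepsilon))}{2\varepsilon},\qquad V(\varepsilon)=\mu(B(G^c,\varepsilon)\cap G).$$

Cuevas *et al.* [7] estimated $L_0$ with error $O(n^{-1/2d})$ when $G$ and its complement are standard and have positive reach. Armendáriz *et al.* [2] assumed only that $G^c$ is standard and that $V(\varepsilon)=L_0\varepsilon+O(\varepsilon^2)$. They proved a central limit theorem centered at $L_0$, under conditions that force its rate to be $o((n/\log n)^{1/2d})$. On informal grounds, they expected that $n^{1/2d}$ could not be substantially improved for such sets.

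Later work has dealt with consistency (see [6], [9] and [10]) or with more regular sets. The error is $O((\log n/n)^{1/(d+1)})$ under rolling conditions [14], $O((\log n/n)^{2/(d+1)})$ for smooth boundaries [1], and $O((\log n/n)^{1/d})$ for standard sets with polynomial parallel volume [5]. For smooth boundaries and $d\le4$, García Trillos *et al.* [9] proved asymptotic normality about the true value at rates approaching $n^{2/5}$. Under the hypotheses of [2] we know of no improvement on their theorem, and of no lower bound.

In this paper we determine what is possible under those hypotheses, when the inner sample is no larger than the outer one. The critical sequence is

$$\tau_n=(n\log n)^{1/2d}.$$

A modification of the estimator of [2] is asymptotically normal at every rate $o(\tau_n)$, and a companion estimator has error $O(1/\tau_n)$. Over sufficiently large classes of sets, both statements are optimal among all estimators. Thus the rate $n^{1/2d}$ can be exceeded, while the exponent predicted in [2] is correct. The gain over [2] is a factor $(\log n)^{1/d}$, and most of our work goes into proving that nothing more is available.

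Several tools are borrowed. Chebyshev weights for small counts come from the work of Wu and Yang [18] on the support size of a discrete distribution. Priors with matching moments are used in [13] and [18], and Lemma 4 is a geometric version of the fact that the OR function separates laws with equal low-order marginals [4]. Prescribing a parallel volume by a sequence of scaled pieces is familiar from fractal strings [12]. Superposing scales to obtain a lower bound for a fixed parameter is also classical; see [3]. The new step is to combine indistinguishable perturbations with the constraint $V(\varepsilon)=L_0\varepsilon+O(\varepsilon^2)$, which must hold at all scales at once.

Section 2 contains the definitions, Section 3 the results, and Section 4 the proofs.

## 2. Model and hypotheses

### 2.1. Sampling model and estimators

We use the two designs of [2]. In M2 we observe independent uniform samples $X_1,\dots,X_n$ on $G^c$ and $Y_1,\dots,Y_m$ on $G$. In M1′ we draw uniform points of $Q$, each labeled by its membership in $G$, until at least $n$ have fallen in $G^c$ and at least $m$ in $G$. The first $n$ and the first $m$ of these are distributed as in M2. We write $\hat\mu$ for the proportion of all the draws that fall in $G$.

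The estimators depend on a radius $\varepsilon=\varepsilon_n$ and an integer $\ell=\ell_n\in[1,n]$. Let $T_\ell$ be the Chebyshev polynomial, $T_\ell(\cos\vartheta)=\cos\ell\vartheta$, and write

$$P_\ell(z)=\frac{1-T_\ell(1-2z)}{2\ell^2z}=\sum_{j=0}^{\ell-1}\beta_jz^j .$$

Put

$$c_j=\beta_j\Big(\frac n{4\ell}\Big)^j\binom nj^{-1}\quad(j<\ell),\qquad c_j=0\quad(j\ge\ell),\qquad \psi(j)=1-c_j .$$

Since $\beta_0=1$, we have $\psi(0)=0$. With $N_\varepsilon(y)=\#\{i\le n:|X_i-y|\le\varepsilon\}$, define

$$A_n=\frac{\mu(G)}{m\varepsilon}\sum_{j=1}^m\psi(N_\varepsilon(Y_j)),\qquad \hat L_n=\hat L_n(\varepsilon)=\frac{\hat\mu}{m\varepsilon}\sum_{j=1}^m\psi(N_\varepsilon(Y_j)).$$

For $\ell=1$ we have $\psi(j)=\mathbf 1_{\{j\ge1\}}$, and these are the statistics of [2]. We also consider an estimator based on the outer sample alone:

$$\check L_n=\frac1\varepsilon\int_Q\big[\psi(N_{2\varepsilon}(y))-\psi(N_\varepsilon(y))\big]\,dy .$$

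### 2.2. Hypotheses

The shape conditions are those of [2], and we keep their labels.

**(H0)** The content $L_0$ exists, is finite, and equals $\lim_{\varepsilon\to0}V(\varepsilon)/\varepsilon$.

**(H1)** $\mu(G^c\cap B(x,u))\ge\kappa u^d$ for all $x\in\Gamma$ and $0<u\le\kappa$.

**(H3)** $|V(\varepsilon)-L_0\varepsilon|\le\varepsilon^2/\kappa$ for $0<\varepsilon\le\kappa$.

Let $\mathcal G_\kappa$ be the class of compact bodies that satisfy these conditions, together with $\kappa\le\mu(G)\le1-\kappa$ and $\kappa\le L_0\le1/\kappa$. The classes increase as $\kappa\downarrow0$, and every set covered by Theorem 2 of [2] belongs to one of them.

Our conditions on the parameters, as $n\to\infty$, are the following.

**(H2′)** $\ell\,72^\ell\,(\varepsilon+n^{-1/d}/\varepsilon)\to0$.

**(H4′)** $m\varepsilon\to\infty$ and $m\varepsilon^3\to0$.

**(H5′)** $(m/\varepsilon)^{d/2}/(n\ell)\to0$.

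For $\ell=1$ they follow from (H2), (H4) and (H5) of [2]. Our main choice is

$$\varepsilon=1/\tau_n,\qquad \ell=\lceil(\log n)/(10d)\rceil. \tag{1}$$

It does not involve $\kappa$, and it satisfies (H2′) because $72^\ell\le72\,n^{0.43/d}$.

## 3. Asymptotic results

We begin with a bound on the risk.

**Theorem 1.** *Under M2 and with the choice (1), for every $\kappa>0$,*

$$\sup_{G\in\mathcal G_\kappa}\mathrm E_G(\check L_n-L_0)^2=O(\tau_n^{-2}).$$

The next result extends Theorem 2 of [2]. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Under M1′ and (H2′), (H4′), (H5′), for every $\kappa>0$,*

$$\sup_{G\in\mathcal G_\kappa}\sup_{x\in\mathbb R}\Big|\mathrm P_G\Big(\sqrt{m\varepsilon}\,(\hat L_n-L_0)\le x\sqrt{\mu(G)L_0}\Big)-\Phi(x)\Big|\to0. \tag{2}$$

*The same holds for $A_n$ under M2. If $a_n\to\infty$ and $a_n=o(\tau_n)$, then (1) and $m=\lceil a_n^2\tau_n\rceil$ satisfy the three conditions, with $\sqrt{m\varepsilon}\sim a_n$ and $m=o(n)$.*

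**Corollary 1.** *Under the conditions of Theorem 2, let $G\in\mathcal G_\kappa$. The contour index $C_0=L_0/\mu(G)^{(d-1)/d}$ and its estimator $\hat C_n=\hat L_n/\hat\mu^{(d-1)/d}$ satisfy*

$$\sqrt{m\varepsilon}\,(\hat C_n-C_0)\xrightarrow{\rm w}N\big(0,L_0\,\mu(G)^{(2-d)/d}\big).$$

Our main result is that Theorems 1 and 2 cannot be improved.

**Theorem 3.** *There are $\kappa_0,c_0>0$, depending only on $d$, with the following property. Let $\kappa\le\kappa_0$, let $m=m(n)\le n$, let $a_n>0$, and let $\tilde L_n$ be any estimators based on the data of M1′ or M2.*

*(a) We have*
$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal G_\kappa}\mathrm P_G\big(|\tilde L_n-L_0|\ge c_0/\tau_n\big)\ge\tfrac12 .$$

*(b) Suppose that, for some positive numbers $s_n(G)$ bounded above uniformly in $n$ and $G$,*
$$\sup_{G\in\mathcal G_\kappa}\sup_{x\in\mathbb R}\big|\mathrm P_G\big(a_n(\tilde L_n-L_0)\le x\,s_n(G)\big)-\Phi(x)\big|\to0. \tag{3}$$
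*Then $a_n=o(\tau_n)$.*

*(c) If $\limsup a_n/\tau_n=\infty$, there is a fixed $G\in\mathcal G_\kappa$ for which $a_n(\tilde L_n-L_0)$ is not bounded in probability.*

Theorems 2 and 3(b) together give the following characterization.

**Corollary 2.** *Let $\kappa\le\kappa_0$ and $a_n\to\infty$. Estimators satisfying (3), for some $m(n)\le n$ and bounded $s_n(G)$, exist if and only if $a_n=o((n\log n)^{1/2d})$.*

A larger exponent therefore requires a stronger hypothesis. Further terms in the expansion of $V$ suffice, by Richardson extrapolation.

**Corollary 3.** *Let $G\in\mathcal G_\kappa$ and suppose that $V(\varepsilon)=L_0\varepsilon+v_2\varepsilon^2+\dots+v_q\varepsilon^q+O(\varepsilon^{q+1})$ for an integer $q\ge1$. Take*

$$\varepsilon=(n\log n)^{-1/(d(q+1))},\qquad \ell=\Big\lceil\frac{\log n}{5d(q+1)}\Big\rceil,\qquad m=\lceil a_n^2/\varepsilon\rceil,$$

*where $a_n\to\infty$ and $a_n=o(\varepsilon^{-q})$. Then, under M1′,*

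$$a_n\Big(\sum_{j=1}^q(-1)^{j-1}\binom qj\hat L_n(j\varepsilon)-L_0\Big)\xrightarrow{\rm w}N\Big(0,\ \mu(G)L_0\sum_{i,j=1}^q\frac{(-1)^{i+j}}{\max(i,j)}\binom qi\binom qj\Big).$$

We close this section with some comments.

*The convergence rate.* If $\overline{G^c}$ has positive reach, then $V$ is a polynomial near $0$ [8, Theorem 5.6]. For such sets in $\mathcal G_\kappa$, Corollary 3 gives asymptotic normality at the rate $n^\gamma$ for every $0<\gamma<1/d$, against $\gamma<1/2d$ in [2]. We make no optimality claim for $q>1$.

*The scope of the lower bounds.* The sets used in Theorem 3 have infinitely many components, so the theorem says nothing about subclasses defined by topological restrictions. It does not cover $m\gg n$. It also leaves open whether a nonuniform normal limit can hold when $a_n\asymp\tau_n$.

*The statistical use of the results.* Since (2) is uniform, the interval

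$$\hat L_n\pm\Phi^{-1}(1-\alpha/2)\big(\hat\mu|\hat L_n|/m\varepsilon\big)^{1/2}$$

has asymptotic coverage $1-\alpha$ uniformly over $\mathcal G_\kappa$.

## 4. Proofs

In Subsections 4.1 and 4.2, $G\in\mathcal G_\kappa$, $n$ is large, and $c,C$ are positive constants depending only on $d$ and $\kappa$. We put

$$\varrho(y)=\operatorname{dist}(y,G^c),\qquad G_\varepsilon=\{y\in G:\varrho(y)\le\varepsilon\},\qquad p(y)=\mathrm P(|X_1-y|\le\varepsilon).$$

Thus $\mu(G_\varepsilon)=V(\varepsilon)$. Applying (H1) at a point of $\Gamma$ nearest to $y$ gives

$$p(y)\ge\kappa(\varepsilon-\varrho(y))^d,\qquad y\in G_\varepsilon. \tag{4}$$

### 4.1. Proof of Theorem 1

**Lemma 1.** *We have $|c_j|\le6^\ell$ for all $j$. If $N$ is binomial with parameters $n$ and $p>0$, then $|\mathrm Ec_N|\le\min\{1,4/(n\ell p)\}$.*

*Proof.* The roots of $T_\ell(1-2z)$ are positive, so its coefficients alternate in sign. Their absolute values therefore add up to $T_\ell(3)\le6^\ell$. Since $\binom nj\ge(n/j)^j$, we get $|c_j|\le|\beta_j|\le6^\ell$.

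The case $p=1$ is trivial. Otherwise $\mathrm Ec_N=(1-p)^nP_\ell(z)$ with $z=np/(4\ell(1-p))$. If $z=\sin^2\vartheta\le1$, then

$$0\le P_\ell(z)=\frac{\sin^2\ell\vartheta}{\ell^2\sin^2\vartheta}\le\min\Big\{1,\frac1{\ell^2z}\Big\}.$$

If $z>1$, then

$$|1-T_\ell(1-2z)|\le1+(4z)^\ell\le(1+4z)^\ell\le(1+4\ell z/n)^n=(1-p)^{-n},$$

so $|\mathrm Ec_N|\le1/(2\ell^2z)$. In both cases $\ell^2z\ge n\ell p/4$. ∎

**Lemma 2.** *If $\varepsilon\le\kappa$ and $\varphi\ge0$ is nonincreasing, then $\int_{G_\varepsilon}\varphi(\varepsilon-\varrho(y))\,dy\le C\int_0^\infty\varphi(u)\,du$.*

*Proof.* For a compact set $A$, the function $v(r)=\mu(B(A,r))$ is locally absolutely continuous, and $v'(r)\le d(v(r)-v(0))/r$ almost everywhere. This is due to Kneser [11] and Stachó [17]; see also [15, Section 3].

For $A=\overline{G^c}$ and $r\le\kappa$, we have $v(r)-v(0)=V(r)+\mu(B(Q,r)\setminus Q)\le Cr$. Hence $v$, and therefore $V$, is $C$-Lipschitz on $[0,\kappa]$. The integral in the statement equals $\int_0^\varepsilon\varphi(\varepsilon-r)V'(r)\,dr$. ∎

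Let $\xi(y)=\mathbf 1_{\{\varrho(y)\le\varepsilon\}}-\psi(N_\varepsilon(y))$. This equals $c_{N_\varepsilon(y)}$ if $\varrho(y)\le\varepsilon$, and vanishes otherwise.

**Lemma 3.** *Under (H2′), the variable $Z=\int_G\xi(y)\,dy$ satisfies $\mathrm EZ^2\le C(n\ell)^{-2/d}$. Moreover, $\int_G\mathrm E\xi(y)^2\,dy\le C\,72^\ell n^{-1/d}$.*

*Proof.* By (4) and Lemmas 1 and 2,

$$|\mathrm EZ|\le C\int_0^\infty\min\{1,(n\ell u^d)^{-1}\}\,du\le C(n\ell)^{-1/d}.$$

If $N$ is binomial with $n-1$ or $n$ trials and success probability $p$, then

$$\mathrm P(N<\ell)\le2^\ell\,\mathrm E2^{-N}\le2^\ell e^{-np/4}. \tag{5}$$

Thus $\mathrm E\xi(y)^2\le72^\ell e^{-np(y)/4}$, and the second claim follows from (4) and Lemma 2.

To bound the variance of $Z$, let $Z_i$ be computed with the same weights but without $X_i$. The integrand changes at $y$ only if $|X_i-y|\le\varepsilon$ and fewer than $\ell$ other points lie in $B(y,\varepsilon)$. The change is at most $2\cdot6^\ell$. Minkowski's inequality and (5) give

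$$\mathrm E[(Z-Z_i)^2\mid X_i]\le4\cdot72^\ell\,\Psi(X_i)^2,\qquad\Psi(x)=\int_{G\cap B(x,\varepsilon)}e^{-np(y)/8}\,dy .$$

For $x\in G^c$ we have $\varrho(y)\le|y-x|$. By (4) and polar coordinates, $\Psi(x)\le C\varepsilon^{d-1}n^{-1/d}$. By (4) and Lemma 2,

$$n\,\mathrm E\Psi(X_1)=\int_{G_\varepsilon}np(y)e^{-np(y)/8}\,dy\le C\int_{G_\varepsilon}e^{-np(y)/16}\,dy\le Cn^{-1/d}.$$

The Efron–Stein inequality now yields

$$\operatorname{var}Z\le\sum_i\mathrm E(Z-Z_i)^2\le C\,72^\ell\varepsilon^{d-1}n^{-2/d}.$$

By (H2′), this is at most $C(n\ell)^{-2/d}$. ∎

Now assume (1). If $y\in G^c$, either $B(y,\varepsilon/2)\cap Q\subset G^c$, or $B(y,\varepsilon)$ contains a ball of radius $\varepsilon/2$ centered on $\Gamma$. Hence $p(y)\ge c\varepsilon^d$, and (5) gives $\mathrm E\xi(y)^2\le n^{-2}$. Together with Lemma 3, this shows that

$$\mathrm E\Big(\int_Q\psi(N_\varepsilon(y))\,dy-\mu(G^c)-V(\varepsilon)\Big)^2\le C(n\ell)^{-2/d}\le C\varepsilon^4 .$$

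The same holds for the radius $2\varepsilon$. Since $V(2\varepsilon)-V(\varepsilon)=L_0\varepsilon+O(\varepsilon^2)$, Theorem 1 follows.

### 4.2. Proofs of Theorem 2 and Corollaries 1 and 3

Write

$$A_n=\frac{\mu(G)}{m\varepsilon}\sum_{j=1}^m\mathbf 1_{\{Y_j\in G_\varepsilon\}}-\frac{\mu(G)}{m\varepsilon}\sum_{j=1}^m\xi(Y_j)=:A_n'-A_n''.$$

Conditioning on the outer sample and using Lemma 3, we obtain

$$m\varepsilon\,\mathrm E(A_n'')^2\le\frac m\varepsilon\,\mathrm EZ^2+\frac1\varepsilon\int_G\mathrm E\xi^2\le C\frac m\varepsilon(n\ell)^{-2/d}+C\,72^\ell\frac{n^{-1/d}}\varepsilon .$$

This tends to $0$ by (H5′) and (H2′).

The variable $A_n'$ is a multiple of a binomial variable whose variance is of order $m\varepsilon\to\infty$. By (H3),

$$\mathrm EA_n'=L_0+O(\varepsilon),\qquad m\varepsilon\operatorname{var}A_n'=\mu(G)L_0+O(\varepsilon).$$

The Berry–Esseen theorem and $m\varepsilon^3\to0$ prove (2) for $A_n$.

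Under M1′ at least $n$ points are drawn. Doob's inequality for the reverse martingale of sample proportions therefore gives $\mathrm E(\hat\mu-\mu(G))^2\le1/n$. Also $m\varepsilon/n\le\ell\varepsilon^2\to0$, by (H5′) and (H2′). Hence $\sqrt{m\varepsilon}(\hat\mu-\mu(G))\to0$ in probability, uniformly over $\mathcal G_\kappa$. This proves (2) and Corollary 1.

With (1) and $m=\lceil a_n^2\tau_n\rceil$ we have

$$m\varepsilon\sim a_n^2,\qquad m\varepsilon^3\sim a_n^2/\tau_n^2,\qquad m/\varepsilon=o(\tau_n^4)=o((n\ell)^{2/d}),\qquad m=o(\tau_n^3)=o(n).$$

This completes the proof of Theorem 2.

In Corollary 3, conditions (H2′) and (H5′) hold for each radius $j\varepsilon$. We may therefore replace $\hat L_n(j\varepsilon)$ by $A_n'(j\varepsilon)$. The sum $\sum_{j=1}^q(-1)^{j-1}\binom qjj^i$ equals $1$ for $i=0$ and vanishes for $1\le i<q$, so the resulting combination has bias $O(\varepsilon^q)=o(1/a_n)$. Moreover,

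$$m\varepsilon\operatorname{cov}\big(A_n'(i\varepsilon),A_n'(j\varepsilon)\big)\to\frac{\mu(G)L_0}{\max(i,j)}.$$

The normalized summands are independent and $O((m\varepsilon)^{-1/2})$, so Lindeberg's theorem applies.

### 4.3. Proof of Theorem 3

The idea is as follows. On a flat face of $G$ we place many small pits, each containing hemispherical bumps arranged according to one of two laws. The sample cannot tell the laws apart, but they lead to different functions $V$. We restore (H3) by adding small components to $G$. Under one of the laws this requires extra components with boundary measure of order $1/\tau_n$. Their volume is $o(1/n)$, so the sample misses them.

We fix new notation for this subsection. Let $k=d-1$, and let $\ell$ be the least odd integer with $\ell\ge2d\log n$. For a constant $\theta\in(0,1]$ to be chosen at the end, put

$$J=\lceil16\sqrt k\,\ell^{2/k}\rceil,\qquad M=J^k,\qquad u_*=\frac1{2J+2},\qquad x_*=\frac{u_*^2}3,$$

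$$\delta=\Big(\frac\theta{n\ell}\Big)^{1/2d},\qquad\eta_*=\ell\delta,\qquad t=n^{-9/16},\qquad s=\frac1{10d}.$$

The constants $c,C$ now depend only on $d$, and in particular not on $\theta$. We have $M\le C\ell^2$, and $1/x_*$ is bounded by a power of $\log n$. For a measure $\zeta$ on $(0,\infty)$, or a function regarded as a density, let

$$I\zeta(\varepsilon)=\int(\varepsilon-u)_+\,\zeta(du).$$

We write $|\zeta|$ for the total mass of a positive measure.

**Two laws for the bumps.** Let $S\subset\mathbb R^k$ be the union of $(0,1)^k$ and its translate by the first coordinate vector $e_1$. Let $z_1,\dots,z_M$ be the points of $(J+1)^{-1}\{1,\dots,J\}^k$. For $\omega\in\{0,1\}^M$ put

$$E_\omega=(\mathbb R^k\setminus S)\cup\{z_j+(1-\omega_j)e_1:1\le j\le M\}.$$

Let $a_\omega(u)$ be the $k$-volume of $\{x:\operatorname{dist}(x,E_\omega)>u\}$. This function takes values in $[0,2]$ and vanishes for $u\ge1/2$. It is $CM$-Lipschitz, because its increments are bounded by the volumes of $M$ spherical and two cubical shells. If $v_k$ is the volume of the unit ball of $\mathbb R^k$, then

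$$a_\omega(u)=2(1-2u)^k-Mv_ku^k,\qquad u\le u_*. \tag{6}$$

**Lemma 4.** *There are laws $\pi_0,\pi_1$ on $\{0,1\}^M$, with the same marginals on every set of $\ell$ coordinates, such that $\alpha(u)=\int a_\omega(u)\,(\pi_0-\pi_1)(d\omega)$ satisfies*

$$0\le\alpha(u)\le Cu^4\quad(u\ge0),\qquad\alpha(u)\ge c\quad(\tfrac18\le u\le\tfrac14).$$

*Proof.* Let $T(p)=T_\ell\big((1+\ell^{-2}-2p)/(1-\ell^{-2})\big)$, and let $p_0<\dots<p_\ell$ be the points of $[\ell^{-2},1]$ with $T(p_j)=(-1)^j$. Define

$$\Lambda f=f(0)-\sum_{j=0}^\ell l_jf(p_j),\qquad l_j=\prod_{i\ne j}\frac{p_i}{p_i-p_j}.$$

This is the error at $0$ of Lagrange interpolation, so $\Lambda$ annihilates polynomials of degree at most $\ell$. Since $l_j$ has sign $(-1)^j$,

$$\sum_j|l_j|=T(0)\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\le8 .$$

Thus, as a signed measure, $\Lambda=K(\nu_0-\nu_1)$, where $1\le K\le9/2$ and $\nu_0,\nu_1$ are probability measures on $[0,1]$ with equal moments up to order $\ell$.

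Under $\pi_\iota$, draw $p$ from $\nu_\iota$ and let the $\omega_j$ be independent Bernoulli($p$) variables. The marginals then agree as required. If $q(x,u)$ is the number of points $z_j$ within distance $u$ of $x$, then

$$\alpha(u)=\frac1K\int_{(u,1-u)^k}\gamma(q(x,u))\,dx,\qquad\gamma(q)=\Lambda[(1-p)^q]+\Lambda[p^q].$$

By the interpolation remainder formula, $\Lambda f=f^{(\ell+1)}(p^*)\prod_j(-p_j)/(\ell+1)!$ for some $p^*\in[0,1]$. As $\ell+1$ is even, both terms of $\gamma(q)$ are nonnegative. For $q\ge3\ell^2$, the first is at least $1-8e^{-3}>1/2$.

For an upper bound we use the random walk expansion of a monomial (see [16]). Let $\Sigma$ be a sum of $2q$ independent random signs, and write $p=\sin^2\vartheta$. Then

$$(1-p)^q=\mathrm E\cos(\Sigma\vartheta)=\mathrm E\,T_{|\Sigma|/2}(1-2p).$$

Therefore $\Lambda[(1-p)^q]\le9\,\mathrm P(|\Sigma|>2\ell)\le Cq^4/\ell^8$, since $\mathrm E\Sigma^8\le Cq^4$. The same argument applies to $p^q$.

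By (6), $\alpha(u)=0$ for $u\le u_*$. For $u_*\le u\le1/2$ we have $q(x,u)\le C\ell^2u^k$, which gives $\alpha(u)\le Cu^4$. For $1/8\le u\le1/4$ and $x\in(u,1-u)^k$ we have $q(x,u)\ge\lfloor(J+1)/(4\sqrt k)\rfloor^k\ge3\ell^2$, which gives the lower bound. ∎

**One pit.** Let $r,\sigma>0$ satisfy $\eta:=r/\sigma\le x_*$, and put $\lambda=\sqrt{r\sigma}$. Then $3r^2\le u_*^2\lambda^2$, and in particular $\lambda\ge8r$. In $\mathbb R^k\times\mathbb R$, consider

$$A=\{x_d\le-r\}\cup\bigcup_{z\in\lambda E_\omega}B((z,-r),r). \tag{7}$$

This is the subgraph of a continuous function with values in $[-r,0]$ that vanishes outside $\lambda S$. We call that function a *pit*, with base $\lambda S$ and depth $r$. Each coordinate $\omega_j$ decides which of two half-balls of radius $r$ belongs to $A$, and these $2M$ half-balls are disjoint. Put

$$U(\varepsilon)=\mu\big(\{x_d\le\varepsilon\}\setminus B(A,\varepsilon)\big),\qquad F(\varepsilon)=U(0)-U(\varepsilon).$$

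Taking sections at the heights $\varepsilon-y$, $0<y<r$, we find

$$U(\varepsilon)=\int_0^r\chi\big(y(2r+2\varepsilon-y)\big)\,dy,\qquad\chi(v)=\lambda^ka_\omega(\sqrt v/\lambda). \tag{8}$$

By (6), $U(\varepsilon)$ does not depend on $\omega$ when $\varepsilon\le x_*\sigma$. Consequently,

$$\int F(\varepsilon)\,d(\pi_1-\pi_0)=r\lambda^k\phi_\eta(\varepsilon/\sigma),\qquad\phi_\eta(x)=\int_0^1\alpha\Big(\sqrt{2yx+y(2-y)\eta}\Big)\,dy. \tag{9}$$

**Lemma 5.** *The derivative $F'$ is absolutely continuous, $|F'(0)|\le CM\lambda^{k-1}r$, and, almost everywhere,*

$$|F''(\varepsilon)|\le CM\lambda^{k-1}\min\{1,(r/\varepsilon)^{3/2}\}. \tag{10}$$

*For $\eta,\eta'\le x_*$, we have $\phi_\eta=0$ on $[0,x_*]$, $\phi_\eta\ge c$ on $[1/2,1]$, and*

$$0\le\phi_\eta(x)\le C\min\{x^2,1/x\},\qquad|\phi_\eta(x)-\phi_{\eta'}(x)|\le CMx_*^{-5/2}|\eta-\eta'|\,x^2. \tag{11}$$

*Proof.* We have $|\chi'(v)|\le CM\lambda^{k-1}v^{-1/2}$ almost everywhere. By (6), also $|\chi''(v)|\le CM\lambda^{k-1}v^{-3/2}$ for $v\le3r^2$.

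For $\varepsilon\le r$, the argument $v$ of $\chi$ in (8) lies in $[ry,3r^2]$, and

$$U'(\varepsilon)=\int_0^r2y\,\chi'(v)\,dy,\qquad U''(\varepsilon)=\int_0^r4y^2\chi''(v)\,dy.$$

This gives the bound on $F'(0)$, and (10) in this range. For any $\varepsilon>0$, a change of variable gives

$$U'(\varepsilon)=\int_0^{r^2+2r\varepsilon}\Big(\frac{r+\varepsilon}{\sqrt{(r+\varepsilon)^2-v}}-1\Big)\chi'(v)\,dv .$$

Hence, almost everywhere,

$$U''(\varepsilon)=\frac{2r^2}\varepsilon\chi'(r^2+2r\varepsilon)-\int_0^{r^2+2r\varepsilon}\frac{v\,\chi'(v)}{((r+\varepsilon)^2-v)^{3/2}}\,dv .$$

The last denominator is at least $\varepsilon^3$, and (10) follows for $\varepsilon\ge r$.

The square of the argument of $\alpha$ in (9) lies between $2yx$ and $2x+\eta$. It is at most $u_*^2$ if $x\le x_*$, and at most $3x$ otherwise. It exceeds $1/4$ if $y>1/(8x)$. It belongs to $[1/64,1/16]$ if $x\in[1/2,1]$ and $y\in[1/64,1/48]$. Together with Lemma 4, these facts give all the remaining assertions but the last.

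Finally, $\alpha$ is $CM$-Lipschitz, so $|\phi_\eta(x)-\phi_{\eta'}(x)|\le CM|\eta-\eta'|x^{-1/2}$. Both functions vanish for $x\le x_*$, which completes (11). ∎

**A layer of pits.** We now superpose pits of many sizes. Terms $o(\cdot)$ denote nonrandom bounds as $n\to\infty$ with $\theta$ and $w$ fixed.

**Lemma 6.** *Fix $w\in(0,1]$. For large $n$ there exist:*

- *finitely many pairs $(r_i,\sigma_i)$, with $n^{-2}\le r_i\le\delta^2$, $r_i/\sigma_i\le x_*$ and $\sum_i\lambda_i^k\le3w$;*
- *numbers $b$ and $\Delta$, with $|b|\le w$ and $cw\delta\le\Delta\le Cw\delta$;*
- *a function $h$ on $(0,1]$, with $|h(u)|\le wu^{s-1}$;*

*such that the following holds for $\iota=0,1$. If the configurations of the pits are independent with law $\pi_\iota$, then with probability $1-o(1)$ there is a positive measure $\zeta$ on $[n^{-2},t]$ satisfying*

$$|\zeta|=\iota\Delta+o(\Delta),\qquad\int u\,\zeta(du)=o(1/n), \tag{12}$$

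$$\Big|\sum_iF_i(\varepsilon)-b\varepsilon-Ih(\varepsilon)-I\zeta(\varepsilon)\Big|\le Cw\varepsilon^2,\qquad0\le\varepsilon\le1. \tag{13}$$

*Proof.* For $1/n\le\sigma\le\delta$ put $r(\sigma)=\delta\min\{\delta,\ell\sigma\}$. Then $n^{-2}\le r\le\delta^2$ and $\eta(\sigma)\le\eta_*\le x_*$, with $\eta(\sigma)=\eta_*$ for $\sigma\le\delta/\ell$. For the moment, let the $\sigma_i$ form a Poisson process on $[1/n,\delta]$ with intensity

$$\Pi(d\sigma)=w\delta\Big(1-\frac1{n\sigma}\Big)\frac{d\sigma}{r\lambda^k}.$$

The mean of $\sum\lambda_i^k$ is at most $w(1+\ell^{-1}\log n)\le2w$, and its variance tends to $0$. Hence $\sum\lambda_i^k\le3w$ with probability $1-o(1)$.

Let $\bar F_i=\int F_i\,d\pi_0$ and $f=\sum\bar F_i$. Define $g$ by

$$\sum_iF_i=f+\iota D+g,\qquad D(\varepsilon)=w\delta\int_{1/n}^\delta\Big(1-\frac1{n\sigma}\Big)\phi_{\eta(\sigma)}(\varepsilon/\sigma)\,d\sigma .$$

By (9), $g$ has mean zero. We treat the three terms in turn.

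*The term $f$.* Suppose that $\sum\lambda_i^k\le3w$. Since $\lambda^{k-1}r=\lambda^k\sqrt\eta$, Lemma 5 gives $|f'(0)|\le CMw\sqrt{\eta_*}=o(1)$ and

$$|f''(u)|\le\frac{CMw\sqrt{\eta_*}}{\max\{n^{-2},u\}}\le CMw\sqrt{\eta_*}\,n^{2s}u^{s-1}=o(1)\,u^{s-1}. \tag{14}$$

The last step uses $2s<1/(4d)$.

*The term $D$.* Let $\zeta^*$ be the image of $w\delta\,\phi_{\eta_*}(x)x^{-2}dx$ under $x\mapsto x/n$, and let $\Delta=|\zeta^*|$. By Lemma 5, $\zeta^*$ is carried by $[n^{-2},\infty)$, $cw\delta\le\Delta\le Cw\delta$, and

$$\int u\,\zeta^*(du)\le\frac{C\delta}n,\qquad\zeta^*((t,\infty))\le\frac{Cw\delta}{(nt)^2}\le wt. \tag{15}$$

The substitution $x=\varepsilon/\sigma$ shows that

$$I\zeta^*(\varepsilon)=w\delta\int_{1/n}^\infty\Big(1-\frac1{n\sigma}\Big)\phi_{\eta_*}(\varepsilon/\sigma)\,d\sigma .$$

By (11),

$$|D(\varepsilon)-I\zeta^*(\varepsilon)|\le Cw\delta\varepsilon^2\Big(\int_\delta^\infty\frac{d\sigma}{\sigma^2}+Mx_*^{-5/2}\eta_*\int_{\delta/\ell}^\infty\frac{d\sigma}{\sigma^2}\Big)\le Cw\varepsilon^2 .$$

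Let $\zeta^*_t$ be the restriction of $\zeta^*$ to $(0,t]$. By (15), $0\le I(\zeta^*-\zeta_t^*)(\varepsilon)\le wt\varepsilon\mathbf 1_{\{\varepsilon>t\}}$. Therefore

$$|D(\varepsilon)-I\zeta_t^*(\varepsilon)|\le Cw\varepsilon^2. \tag{16}$$

*The term $g$.* Each $F_i-\bar F_i$ vanishes on $[0,x_*\sigma_i]$. Hence $g=0$ on $[0,n^{-2}]$ and $g=I(g'')$. We apply the variance formula for Poisson sums, (10), and the identity $r^2\lambda^{k-2}=\eta^{1+k/2}\sigma^k$. For almost every $u\le1$,

$$\mathrm Eg''(u)^2\le CM^2\delta\,u^{-3}\int_0^{u/x_*}\eta_*^{1+k/2}\sigma^k\,d\sigma\le CM^2x_*^{-k-1}\delta\,\eta_*^{1+k/2}u^{k-2}.$$

Up to a power of $\log n$, the right side is at most $n^{-5/8}/u$ if $d=2$, and at most $\delta^3$ if $d\ge3$. In both cases it is at most $n^{-c}(1+t/u)$.

Put $e(u)=w(1+t/u)$, and let $\bar g$ be $g''$ truncated to the interval $[-e,e]$. Since $(|x|-e)_+\le x^2/(4e)$,

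$$\mathrm E\int_0^1|g''-\bar g|\,\frac{du}u\le\frac{n^{-c}}{4w}\int_{n^{-2}}^1\frac{du}u\to0 .$$

Thus, with probability $1-o(1)$, the integral on the left is at most $w$. On that event $|I(g''-\bar g)(\varepsilon)|\le w\varepsilon^2$ for all $\varepsilon\le1$. As $|\bar g|\le2w$ on $(t,1]$, we obtain

$$|g(\varepsilon)-I(\bar g\mathbf 1_{[n^{-2},t]})(\varepsilon)|\le2w\varepsilon^2,\qquad\varepsilon\le1. \tag{17}$$

*Conclusion.* By Fubini's theorem, we can fix a realization of the $\sigma_i$ with $\sum\lambda_i^k\le3w$ for which (17) has conditional probability $1-o(1)$, for both values of $\iota$. Set

$$b=f'(0),\qquad h=f''-e\mathbf 1_{[n^{-2},t]},\qquad\zeta(du)=(e+\bar g)\mathbf 1_{[n^{-2},t]}\,du+\iota\,\zeta_t^*(du).$$

Then $\zeta\ge0$, and (13) follows from (16) and (17). On $[n^{-2},t]$ we have $e(u)\le2wt/u\le2wtn^{2s}u^{s-1}$, so (14) gives the bound on $h$.

The first part of $\zeta$ has mass $O(t\log n)=o(\Delta)$ and first moment $O(t^2)=o(1/n)$. Together with (15), this proves (12). ∎

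**Restoring linearity.** The terms $Ih$ and $I\zeta$ will be canceled by further components of $G$. For a compact planar set $P$, let $W_P(\varepsilon)$ be the area of the part of $P$ within distance $\varepsilon$ of its complement. We use two shapes.

The *ring* is $\{1\le|x|\le3\}$. Its perimeter and its area both equal $8\pi$, and $W_P(u)=8\pi\min\{u,1\}$.

The *sieve* is the square $[0,q+1]^2$ with the open discs of radius $1/q$ centered at the points of $\{1,\dots,q\}^2$ removed. Here $q\ge4$ is an integer depending only on $d$. Its perimeter is $p_P=4(q+1)+2\pi q$, and $W_P(u)=p_Pu+(\pi q^2-4)u^2$ for $u\le1/4$.

**Lemma 7.** *In both parts below, $p$ denotes the total perimeter of the sets $\rho_iP$, and $0<\varepsilon\le1/4$.*

*(a) Let $P$ be the ring and $\zeta$ a finite positive measure on $(0,1]$. Define $\rho_1\ge\rho_2\ge\cdots$ by*

$$\#\{i:\rho_i\ge a\}=\Big\lfloor\int_{[a,1]}\frac{\zeta(du)}{8\pi u}\Big\rfloor,\qquad a>0. \tag{18}$$

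*Then $p\le|\zeta|$ and $\big|\sum_iW_{\rho_iP}(\varepsilon)-p\varepsilon+I\zeta(\varepsilon)\big|\le C\varepsilon^2$.*

*(b) Let $P$ be the sieve, with $q$ large enough. There are $1\ge\rho_1\ge\rho_2\ge\cdots$ such that $p\le C$ and $\big|\sum_iW_{\rho_iP}(\varepsilon)-p\varepsilon-I(u^{s-1})(\varepsilon)\big|\le C\varepsilon^2$.*

*Proof.* For either shape, let $H(u)=W_P(u)-p_Pu$, where $p_P$ is the perimeter. This function is Lipschitz, and it is a multiple of $u^2$ on $[0,1/4]$. By scaling,

$$W_{\rho P}(\varepsilon)-\rho p_P\varepsilon=\rho^2H(\varepsilon/\rho)=:\varphi(\rho).$$

We have $\varphi(0+)=0$, $|\varphi'|\le C\varepsilon$, and $\varphi'(\rho)=0$ for $\rho>4\varepsilon$.

Let $\Xi$ be a measure on $(0,1]$ with $\int\rho\,d\Xi<\infty$, and choose the $\rho_i$ so that $\#\{i:\rho_i\ge a\}=\lfloor\Xi([a,1])\rfloor$. Then $\sum\rho_i\le\int\rho\,d\Xi$, and Fubini's theorem gives

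$$\Big|\sum_i\varphi(\rho_i)-\int\varphi\,d\Xi\Big|\le\int_0^1|\varphi'(a)|\,da\le C\varepsilon^2 .$$

For the ring, $\varphi(\rho)=-8\pi\rho(\varepsilon-\rho)_+$, and (a) follows.

For the sieve take $\Xi(d\rho)=c_1\rho^{s-2}d\rho$. Since $\varphi(\rho)=(\pi q^2-4)\varepsilon^2$ for $\rho\ge1$,

$$\int\varphi\,d\Xi=c_1\varepsilon^{1+s}\int_0^\infty H(u)u^{-s-2}\,du+O(\varepsilon^2).$$

The last integral is finite, and it is at least

$$(\pi q^2-4)\int_0^{1/4}u^{-s}\,du-p_P\int_{1/4}^\infty u^{-s-1}\,du .$$

This is positive for large $q$, because $p_P$ grows linearly in $q$. Since $I(u^{s-1})(\varepsilon)=\varepsilon^{1+s}/(s(1+s))$, a suitable $c_1>0$ gives (b). ∎

**The sets.** We use either a single layer, $j=1$, or infinitely many, $j=1,2,\dots$. Layer $j$ is given by Lemma 6 with $w_j=2^{-jk}$ and a large sample size $n_j$. We index its parameters by $j$, and require that $t_{j+1}<n_j^{-2}$.

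For each $j$, choose $\iota_j\in\{0,1\}$, a configuration in the corresponding event of Lemma 6, and the associated measure $\zeta_j$. We may assume that $|\zeta_j|\le2\Delta_j$.

The $\lambda_i$-neighborhood of the base of a pit fits in a cube whose side is a power of $2$ smaller than $8\lambda_i$. For layer $j$ these cubes have total volume at most $3\cdot8^kw_j$. Taken in decreasing order of size, they can therefore be packed dyadically into a cube $Q_j\subset\mathbb R^k$ of side $2^{5-j}$. Place the $Q_j$ side by side in $[1,33]^k$. Let $f_0$ be the sum of all the translated pits, and put

$$G_0=\{(x,x_d):x\in[0,34]^k,\ f_0(x)\le x_d\le1\}.$$

Next take three families of planar sets:

1. the sieves of Lemma 7(b);
2. the rings of Lemma 7(a) for the density $u^{s-1}+\sum_jh_j(u)$, which lies in $[0,2u^{s-1}]$;
3. the rings of Lemma 7(a) for the measure $\sum_j\zeta_j$.

Center each $\rho_iP$ in a square of side $2\rho_i\operatorname{diam}P$. For each family, line up the squares on a horizontal line in decreasing order of size, from a fixed starting point. Each of the three rows has length at most $C$. Take the closure of the union of the shapes in a row, and multiply it by $[0,1]^{d-2}$.

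Let $G$ be the union of $G_0$ and these three sets. We place the four parts in fixed regions of a cube $[0,R]^d$, $R=R(d)$, at distance at least $2$ from one another and from the boundary of the cube. Then $G$ is compact and is the closure of its interior. We keep this scale until the last step.

**Lemma 8.** *There is a $\kappa_0>0$, depending only on $d$, such that $R^{-1}G\in\mathcal G_{\kappa_0}$. Moreover,*

$$L_0(G)=L^\circ+p+2(d-2)a, \tag{19}$$

*where $p$ and $a$ are the total perimeter and area of the third family, and $L^\circ$ depends neither on the $\iota_j$ nor on the configurations.*

*Proof.* *The parallel volume.* Let $\varepsilon\le1/4$. The function $V$ is additive over the components of $G$.

It is also additive over the pits. Indeed, suppose that a point projecting into the base of a pit is within distance $\varepsilon$ of a point of $\{x_d\le f_0\}$ projecting outside that base. Move the latter horizontally toward the former until it reaches the boundary of the base. The distance decreases, and the new point still lies in $\{x_d\le f_0\}$, because $f_0=0$ there. So, above each base, the dilation of $\{x_d\le f_0\}$ depends only on that pit. It follows that $G_0$ contributes

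$$34^k-(34-2\varepsilon)^k(1-2\varepsilon)+\sum_iF_i(\varepsilon),$$

the sum running over all the pits.

A planar shape $P$ of area $a_P$ contributes

$$a_P-(a_P-W_P(\varepsilon))(1-2\varepsilon)^{d-2}=W_P(\varepsilon)+2(d-2)a_P\varepsilon+O\big((a_P+p_P)\varepsilon^2\big).$$

Add these contributions, using (13) and Lemma 7. The nonlinear terms cancel:

$$\sum_j(Ih_j+I\zeta_j)+I(u^{s-1})-I\Big(u^{s-1}+\sum_jh_j\Big)-I\Big(\sum_j\zeta_j\Big)=0 .$$

Hence $|V(\varepsilon)-L\varepsilon|\le C\varepsilon^2$, where $L$ has the form of the right side of (19) and $c\le L\le C$.

*Condition (H0).* Up to a set of zero surface area, $\Gamma$ is a countable union of pieces of hyperplanes, spheres and cylinders. Each piece has $G$ on one side and $G^c$ on the other. Both one-sided lower Minkowski contents are thus at least the total area $\mathcal A$. A finite union of these pieces has two-sided content equal to its area. We show that the rest of $\Gamma$ has arbitrarily small upper content.

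In a row, consider the shapes with $i>i_0$. If $\rho_i\ge\varepsilon$, the $\varepsilon$-neighborhood of the boundary has volume at most $C\rho_i\varepsilon$. The other shapes lie in a strip of height $C\varepsilon$ and length $C\sum_{i>i_0}\rho_i$. The total volume is at most $C\varepsilon(\sum_{i>i_0}\rho_i+\varepsilon)$.

Now consider the graph of $f_0$ over the cubes $Q_j$, $j>j_0$. A pit with $r_i>\varepsilon$ contributes at most $C\varepsilon(\lambda_i^k+Mr_i^k)\le C\varepsilon\lambda_i^k$. The rest of this graph is within distance $\varepsilon$ of a flat cube of side $C2^{-j_0}$. The total volume is at most $C\varepsilon(2^{-j_0}+\varepsilon)^k$.

Letting $i_0,j_0\to\infty$, we see that the two-sided upper content is at most $\mathcal A$. So all the contents equal $\mathcal A$, and $L_0(G)=L$.

*Condition (H1).* Let $x\in\Gamma$ and $u\le1/4$. We claim that $\mu(G^c\cap B(x,u))\ge cu^d$. This is clear on the top and sides of $G_0$, and on the end faces of the products.

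Suppose that $x$ lies over the boundary of a shape $\rho_iP$. If $u\le C\rho_i$, the claim follows by scaling from the corresponding property of the fixed shape $P$ in its square. For larger $u$, and at the limit point of a row, a fixed fraction of $B(x,u)$ lies below the row.

Suppose finally that $x$ is on the graph of $f_0$. If every pit whose base is within horizontal distance $u$ of $x$ has depth at most $u/4$, then $B(x,u)\cap\{x_d<-u/4\}\subset G^c$. Otherwise one such pit has $r_i>u/4$, so $2u<\lambda_i$. Inside $B(x,u)$, the subgraph of $f_0$ then coincides with a translate of the set (7) for that pit. This set is a union of balls of radius $r_i>u/4$, which proves the claim.

Since $\mu(G)$ and $\mu(G^c)$ are at least $1$, rescaling completes the proof. ∎

**Indistinguishability.** Fix $j$, write $n=n_j$, and freeze all the other layers. Given $\iota_j=\iota$, draw the configurations of layer $j$ independently from $\pi_\iota$, conditioned on the event of Lemma 6. Let $\mathrm P_\iota$ be the resulting law of the data. The terms $o(\cdot)$ below refer to $n_j\to\infty$, and are uniform in the frozen layers.

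Call a ring of the third family *small* if $\rho_i\le t_j$. By (18), the other rings and their positions depend only on the layers preceding $j$. Also by (18), the number of small rings with $\rho_i\ge a$ differs by at most $1$ from $\sum_{j'\ge j}\int_{[a,1]}\zeta_{j'}(du)/(8\pi u)$.

We integrate over $a\in(0,t_j]$, and use (12) and $n_{j+1}>n_j^3$. The small rings have total perimeter

$$\sum_{j'\ge j}|\zeta_{j'}|+O(t_j)=\iota\Delta_j+o(\Delta_j),$$

and total area

$$\sum_{j'\ge j}\int u\,\zeta_{j'}(du)+O(t_j^2)=o(1/n).$$

Put $\Delta_j'=R^{1-d}\Delta_j$. By (19), for large $n_j$ there is a number $L^*$, determined by the frozen layers, such that

$$|L_0(R^{-1}G)-L^*-\iota\Delta_j'|\le\Delta_j'/4. \tag{20}$$

Consider $N=\lceil2n/\kappa_0\rceil$ labeled uniform points in the cube. With probability $1-o(1)$, at least $n$ of them fall in each of $G$ and $G^c$. Since $m\le n$, they then determine all the data of M1′ and M2. With probability $1-o(1)$, none of them falls in a component generated by a small ring. Up to $o(1)$ in total variation, we may therefore delete those components, and then remove the conditioning on the event of Lemma 6.

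The positions of the $N$ points do not depend on $G$. Their labels now depend on layer $j$ only through the points that fall in the $2M$ half-balls of one of its pits. Each such label is determined by one coordinate of that pit's configuration.

For one pit, the expected number of these points is at most $CNM\delta^{2d}\le C_2\theta\ell$. Here $C_2\ge1$ depends only on $d$, because $\kappa_0$ does not depend on $\theta$. Choose $\theta=e^{-2}/C_2$. The probability that this number exceeds $\ell$ is at most

$$(C_2\theta\ell)^\ell/\ell!\le e^{-\ell}\le n^{-2d}.$$

There are at most $3n^{2k}$ pits in the layer, since $\lambda_i\ge n^{-2}$. So, with probability $1-o(1)$, no pit has more than $\ell$ such points. Given such positions, Lemma 4 and the independence of the pits show that the labels have the same law for $\iota=0$ and $\iota=1$. We conclude that

$$\|\mathrm P_0-\mathrm P_1\|_{\rm TV}=o(1). \tag{21}$$

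**End of the proof.** Let $\mathcal E=\{\tilde L_n\le L^*+\Delta_j'/2\}$. By (20), the error of $\tilde L_n$ is at least $\Delta_j'/4$ on $\mathcal E^c$ when $\iota=0$, and on $\mathcal E$ when $\iota=1$. By (21),

$$\mathrm P_0(\mathcal E^c)+\mathrm P_1(\mathcal E)\ge1-o(1). \tag{22}$$

For (a), use a single layer with $n_1=n$. Then $\Delta_1'\ge c/\tau_n$, and (22) is the assertion.

For (b), use the same construction, and let $\bar s$ be an upper bound for $s_n(G)$. By (3) and (20),

$$\mathrm P_0(\mathcal E)-\mathrm P_1(\mathcal E)\ge2\Phi\Big(\frac{a_n\Delta_1'}{4\bar s}\Big)-1-o(1).$$

By (21), this forces $a_n\Delta_1'\to0$, that is, $a_n=o(\tau_n)$.

For (c), use infinitely many layers. Since $\Delta_j'\ge cw_j/\tau_{n_j}$ and $\limsup a_n/\tau_n=\infty$, we can choose the $n_j$ inductively so that $a_{n_j}\Delta_j'\ge4j$, (20) holds, and the error term in (22) is at most $1/j$. Let the layers be independent, with each $\iota_j$ uniform on $\{0,1\}$.

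For the resulting random set $G\in\mathcal G_{\kappa_0}$, after rescaling, put

$$\gamma_j(G)=\mathrm P_G\big(a_{n_j}|\tilde L_{n_j}-L_0(G)|\ge j\big).$$

By (22), $\liminf_j\mathrm E\gamma_j(G)\ge1/2$. The reverse Fatou lemma gives $\mathrm E\limsup_j\gamma_j(G)\ge1/2$. Hence $\limsup_j\gamma_j(G)\ge1/2$ for at least one fixed $G$. This completes the proof of Theorem 3.
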